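\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{\bf A Short Proof of Asymptotic Normality for Matching on
Generalized Propensity Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Mealli, Kioumourtzoglou, Dominici and Braun estimate a causal
exposure-response function by matching on the generalized propensity score
(GPS) within an exposure caliper $\delta$. Their main theorem is point-wise
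asymptotic normality when $N\delta\to\infty$ and $\delta=o(N^{-1/3})$. We give
a short, self-contained proof for the same estimator and normalization over this
whole range. For a scalar covariate or the true GPS, one count of units in cells
of equal probability replaces the moment bounds for matching discrepancies and
numbers of replacements. For the estimated GPS, we show that the maximum
likelihood estimate is asymptotically independent, in total variation, of every
other input of the matching estimator, so that neither discretization nor sample
splitting is needed. Besides identifiability, we assume a bounded exposure
density, a continuously distributed score whose law is stable in the exposure,
and smoothness, moment and nondegeneracy conditions on the outcome. For the
estimated GPS, these must hold near the true parameter, in a regular model that
is twice continuously differentiable in the exposure and the parameter.
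\end{abstract}

\section{Introduction}

A central limit theorem for matching with a continuous exposure faces three
obstacles: 1) matches are inexact, which creates bias; 2) one unit can be reused
many times, and so could dominate the estimator; and 3) the matching score is
estimated from the same sample, and the matches are discontinuous in the
estimate.

For binary treatments, \citet{AI06} overcame the first two obstacles by bounding
the moments of the matching discrepancy and of the number of times a unit is
reused. \citet{AI12} gave a martingale representation of matching estimators,
\citet{LDH23} studied the reuse counts as density ratio estimates, and
\citet{Shi24} obtained Gaussian approximations by stabilization theory. For the
third obstacle, \citet{AI16} combined Le Cam's third lemma with a discretized
maximum likelihood estimator (MLE). Discretization is also used by \citet{HH24}
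and \citet{GHL26}. \citet{KPV23} pointed out that it changes the estimator, and
used sample splitting in their study of caliper matching.

\citet{Wu24} extended matching to continuous exposures through the generalized
propensity score (GPS) of \citet{HI04}. Their main theorem is point-wise
asymptotic normality, in three forms: for a scalar covariate (their Theorem~4),
for the true GPS (Corollary~1), and for the GPS estimated by maximum likelihood
(Theorem~5). Their development rests on a discrepancy lemma deduced from
Lemma~2 of \citet{AI06}, and on an extension of Lemma~3(i) of that paper which
bounds all moments of the number of replacements.

In this paper, we prove all three forms from textbook limit theorems, using two
observations. First, the statistic is normalized by its own weights, so it is
enough that the largest weight be small. We cut the line into cells of equal
probability, each containing a possible match. Every match then comes from the
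same or an adjacent cell, which bounds the largest weight and the bias at once.
Neither moment lemma is needed, and no limiting variance is computed. Second,
exposures outside the caliper affect the estimator only through the MLE. Moving
them slightly adds noise to the MLE, changes nothing else in the estimator, and
barely changes the law of the data. This reduces the estimated GPS to a
nonrandom score without examining a single match.

Several ingredients are borrowed. The error decomposition and the conditional
use of the central limit theorem come from \citet{AI06}. Occupancy of cells is
the classical way to bound a maximal spacing; maximal spacings are used for
matching by \citet{KPV23}. Our bias bound follows the idea of Koksma's
inequality. Perturbing a sample to upgrade weak convergence to convergence in
total variation is the method of \citet{DLS98}, and perturbations of size
$N^{-1/2}$ are used in a related way by \citet{Ch19}.

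Our estimator, normalization, range of calipers and conclusions are those of
\citet{Wu24}. Their regularity conditions (S.1, S.2, S.2$'$ and S.3) are stated
in a supplement that we could not consult, so we have not verified that they
imply ours. We state ours in full. Assumptions~\ref{a:smooth}
and~\ref{a:bound} are smoothness and boundedness conditions of the kind used by
\citet{AI06}. Assumption~\ref{a:score} makes precise that the score is
continuously distributed and stable in the exposure; it is automatic for a
continuous scalar covariate. For the estimated GPS we need these conditions near
the true parameter, together with Assumption~\ref{a:model}, which asks for a
regular likelihood that is also smooth in the exposure, as in their normal linear
example.

Section~\ref{s:gps} gives the assumptions of identifiability, and
Section~\ref{s:match} the estimator and the regularity conditions.
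Section~\ref{s:asy} states the results and Section~\ref{s:disc} discusses their
scope. All proofs are in the Supplementary Materials that follow the references.

\section{The Generalized Propensity Score and the Estimand}
\label{s:gps}

We observe independent copies $(Y_j,W_j,\bC_j)$, $j=1,\dots,N$, of an outcome
$Y$, an exposure $W$ with values in an interval $\WW$, and covariates
$\bC\in\mathbb R^q$. The GPS $e(u,\bc)$ is the conditional density of $W$ at $u$
given $\bC=\bc$, and $f_W(u)=E\{e(u,\bC)\}$. Let $Y(u)$ be the potential outcome
at exposure $u$. We fix $w\in\WW$ and a neighborhood $\mathcal U$ of $w$ in
$\WW$. The estimand is $\mu(w)=E\{Y(w)\}$. Throughout, the caliper
$\delta=\delta_N$ satisfies
\begin{equation}\label{e:caliper}
n:=N\delta\to\infty,\qquad N\delta^3\to0 .
\end{equation}

\begin{assumption}[Consistency]\label{a:cons}
$Y=Y(W)$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:over}
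There is $p>0$ with $e(u,\bc)\ge p$ for all $u\in\mathcal U$ and all $\bc$.
\end{assumption}

\begin{assumption}[Local Weak Unconfoundedness]\label{a:unc}
For $|u-w|\le\delta$, the law of $Y(w)$ given $\bC$ and $W=u$ is its law given
$\bC$ alone.
\end{assumption}

As usual, conditioning on a single value $W=u$ is defined by Bayes' formula,
which reweights the law of $\bC$ by $e(u,\cdot)/f_W(u)$. We use
Assumptions~\ref{a:cons} and~\ref{a:unc} only through the resulting identity
\begin{equation}\label{e:bayes}
f_W(w)\,E\{\varphi(Y,\bC)\mid W=w\}=E\{e(w,\bC)\,\varphi(Y(w),\bC)\}.
\end{equation}

\section{Matching Framework}
\label{s:match}

\subsection{Matching on a Scalar Score}

A \emph{score} is a real measurable function $s(u,\bc)$. The three cases of
interest are a scalar covariate, $s(u,c)=c$; the true GPS, $s=e$; and a
parametric GPS, $s=g(\cdot,\cdot\,;\theta)$. Put
\[
I_j=1\{|W_j-w|\le\delta\},\qquad D=\{j:I_j=1\},\qquad
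S_j=s(W_j,\bC_j),\qquad T_i=s(w,\bC_i).
\]
We call the units in $D$ \emph{donors}. Each unit $i$, donor or not, supplies a
\emph{template} $T_i$. Its match $j(i)$ is the donor that minimizes $|S_j-T_i|$,
with ties resolved by the smallest index. This is the algorithm of \citet{Wu24}
with scale parameter $\lambda=1$, the case their theory covers; their affine
standardization of the score does not alter the matches.

Let $K(j)=\#\{i:j(i)=j\}$, and let $m(u,x)$ and $\sigma^2(u,x)$ be the mean and
variance of $Y$ given $W=u$ and $S=x$. With $\sigma_j=\sigma(W_j,S_j)$, the
estimator and its normalizer are
\[
\hat\mu(w)=\frac1N\sum_{j\in D}K(j)Y_j,\qquad
\Sigma=\frac\delta N\sum_{j\in D}K(j)^2\sigma_j^2 .
\]
They may be defined arbitrarily when $D$ is empty.

\subsection{Regularity Conditions}

In the next three assumptions, $L$ and $\kappa$ are positive constants, and the
bounds hold for all $u\in\mathcal U$ and all $x$.

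\begin{assumption}[Smoothness]\label{a:smooth}
$|m(u,x)-m(w,x)|\le L|u-w|$, and the variation of $m(w,\cdot)$ on $\mathbb R$ is
at most $L$.
\end{assumption}

This holds if the score is bounded and $m$ is Lipschitz, after extending $m$ to
all $x$.

\begin{assumption}[Uniform Boundedness]\label{a:bound}
$f_W(u)\le L$, $\sigma^2(u,x)\ge1/L$, and
$E(|Y|^{2+\kappa}\mid W=u,S=x)\le L$.
\end{assumption}

\begin{assumption}[Continuous Score]\label{a:score}
The law of $T=s(w,\bC)$ has no atoms, and for every interval $J$,
\[
P(T\in J)\le L\big[P\{s(u,\bC)\in J\}+|u-w|\big].
\]
\end{assumption}

Atoms have to be excluded, because all templates at an atom choose the same
donor. The inequality is trivial for a scalar covariate. It also holds if $T$ has
a bounded density and $s$ is Lipschitz in $u$, uniformly in $\bc$: if $T\in J$
and $s(u,\bC)\notin J$, then $T$ is within $O(|u-w|)$ of an endpoint of $J$. No
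lower bound on the density of the score is required.

\section{Asymptotic Properties}
\label{s:asy}

We first consider a nonrandom score. It may depend on $N$, provided that
$\mathcal U$, $L$ and $\kappa$ do not. With $\varepsilon_j=Y_j-m(W_j,S_j)$,
\begin{equation}\label{e:dec}
N\{\hat\mu(w)-\mu(w)\}=M+B+\sum_{j\in D}K(j)\varepsilon_j,
\end{equation}
where
\[
M=\sum_{i=1}^N\{m(w,T_i)-\mu(w)\},\qquad
B=\sum_{i=1}^N\{m(W_{j(i)},S_{j(i)})-m(w,T_i)\}.
\]

\begin{lemma}[Centering]\label{l:center}
Suppose Assumptions~\ref{a:cons}--\ref{a:unc} and~\ref{a:bound} hold. If $\bC$
is scalar and $s(u,c)=c$, then $E\{m(w,T)\}=\mu(w)$. If instead
$\sup_{\bc}|s(w,\bc)-e(w,\bc)|\le r\le p/2$, then
$E\{m(w,T)\}=\mu(w)+O(r)$, with a constant depending only on $p$, $L$ and
$\kappa$.
\end{lemma}

Lemma~\ref{l:center} is a form of the inverse weighting identity
\citep{Im00}. To handle the matches, set
$k=\lfloor\min(n^{2/3},N^{1/3})\rfloor$. By \eqref{e:caliper}, for large $N$,
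\begin{equation}\label{e:k}
\sqrt n/k\le2\max\{n^{-1/6},(N\delta^3)^{1/6}\}\to0,\qquad
k\delta\le(N\delta^3)^{1/3}\to0 .
\end{equation}

\begin{lemma}[Replacements and Bias]\label{l:cells}
Under Assumptions~\ref{a:over}, \ref{a:smooth} and~\ref{a:score}, with
probability tending to one, $D$ is nonempty,
\[
\max_{j\in D}K(j)\le6N/k\qquad\text{and}\qquad|B|\le Ln+6LN/k .
\]
\end{lemma}

These bounds are crude, but both are $o(N/\sqrt n)$. The Cauchy--Schwarz
inequality shows that the weights have Euclidean norm of order at least
$N/\sqrt n$, so nothing sharper is needed.

\begin{theorem}[Asymptotic Normality]\label{t:fixed}
Suppose \eqref{e:caliper} and Assumptions~\ref{a:cons}--\ref{a:score} hold, and
$E\{m(w,T)\}=\mu(w)+O(N^{-1/2})$. Then $\hat\mu(w)\overset{p}{\to}\mu(w)$ and
\[
\Sigma^{-1/2}(N\delta)^{1/2}\{\hat\mu(w)-\mu(w)\}\overset{d}{\to}\mathcal N(0,1).
\]
\end{theorem}

Lemma~\ref{l:center} supplies the centering, and so gives the first two forms of
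the main theorem.

\begin{corollary}[Asymptotic Normality with a Covariate or the GPS]\label{c:true}
Under \eqref{e:caliper} and Assumptions~\ref{a:cons}--\ref{a:score}, the
conclusions of Theorem~\ref{t:fixed} hold for matching on a scalar covariate and
for matching on the true GPS.
\end{corollary}

Now let $e(u,\bc)=g(u,\bc;\theta^*)$ belong to a family of conditional densities
indexed by $\theta\in\Theta\subset\mathbb R^d$. Write $\ell=\log g$ and
$\psi=\partial_\theta\ell$; an omitted parameter is $\theta^*$. The MLE
$\hat\theta$ maximizes $\sum_j\ell(W_j,\bC_j;\theta)$. Let $\WW^\circ$ be the
interior of $\WW$.

\begin{assumption}[Regular GPS Model]\label{a:model}
For $\theta$ in an open ball $\Theta_0\subset\Theta$ centered at $\theta^*$:
\begin{enumerate}
\item[1)] $\ell$ is twice continuously differentiable in
$(u,\theta)\in\WW^\circ\times\Theta_0$, and its first and second derivatives are
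bounded on compact sets of $(u,\bc,\theta)$;
\item[2)] $|g(w,\bc;\theta)-e(w,\bc)|\le L|\theta-\theta^*|$ for all $\bc$;
\item[3)] $\hat\theta$ is consistent, $E(\psi\mid\bC)=0$,
$E\sup_{\Theta_0}\|\partial_\theta\psi\|<\infty$, and the information
$\cI=E(\psi\psi^\top)=-E(\partial_\theta\psi)$ is finite and positive definite.
\end{enumerate}
\end{assumption}

\begin{example}[The Normal Linear Model]
Let $W\mid\bC\sim\mathcal N(\bC^\top\beta,\tau^2)$, with $\bC$ bounded and
$E(\bC\bC^\top)$ nonsingular. Then Assumptions~\ref{a:over} and~\ref{a:model}
hold for bounded $\mathcal U$. Suppose also that $\bC^\top\beta$ has a density
bounded uniformly for $\beta$ near $\beta^*$. The event $g(u,\bC;\theta)\in J$
says that $\bC^\top\beta-u$ lies in a union of at most two intervals that do not
depend on $u$. Its probability is Lipschitz in $u$, and is zero if $J$ is a
point. So Assumption~\ref{a:score} holds uniformly near $\theta^*$, even though
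the density of this GPS can be unbounded.
\end{example}

Let $\hat\mu(w;\theta)$ and $\Sigma(\theta)$ be the estimator and normalizer for
the score $g(\cdot,\cdot\,;\theta)$, with conditional variances chosen jointly
measurable in $(u,x,\theta)$. For a given $\theta$, both depend on the sample
only through
\[
G=(G_1,\dots,G_N),\qquad G_j=(\bC_j,\,I_j,\,I_jW_j,\,I_jY_j).
\]
We write $\tv$ for the total variation distance between the laws of two random
elements.

\begin{lemma}[Asymptotic Independence of the MLE]\label{l:ind}
Suppose Assumption~\ref{a:model} holds and $\delta\to0$. Let
$H=\sqrt N(\hat\theta-\theta^*)$, and let $Z\sim\mathcal N(0,\cI^{-1})$ be
independent of the sample. Then $\tv\{(G,H),(G,Z)\}\to0$.
\end{lemma}

Because Lemma~\ref{l:ind} holds in total variation, it applies to every
measurable function of $(G,\hat\theta)$. The discontinuity of the matches
therefore plays no role.

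\begin{theorem}[Asymptotic Normality with the Estimated GPS]\label{t:est}
Suppose \eqref{e:caliper} and Assumptions~\ref{a:cons}--\ref{a:unc}
and~\ref{a:model} hold, and the scores $g(\cdot,\cdot\,;\theta)$,
$\theta\in\Theta_0$, satisfy Assumptions~\ref{a:smooth}--\ref{a:score} with
common constants. Then $\hat\mu(w;\hat\theta)\overset{p}{\to}\mu(w)$ and
\[
\Sigma(\hat\theta)^{-1/2}(N\delta)^{1/2}\{\hat\mu(w;\hat\theta)-\mu(w)\}
\overset{d}{\to}\mathcal N(0,1).
\]
\end{theorem}

Neither theorem needs $\Sigma$ to be bounded. For completeness, we record when it
is, since this gives the rate of convergence.

\begin{proposition}[Rate]\label{p:rate}
In the setting of Theorem~\ref{t:fixed}, suppose there is an interval $J_N$ with
$P(T\notin J_N)\le L\delta$ such that $P(T\in J)\le L\,P\{s(u,\bC)\in J\}$ for
all intervals $J\subset J_N$ and all $u\in\WW$ with $|u-w|\le\delta$. Then
$\Sigma=O_p(1)$, so the estimator is $(N\delta)^{1/2}$-consistent. The same is
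true in Theorem~\ref{t:est} if each score $g(\cdot,\cdot\,;\theta)$,
$\theta\in\Theta_0$, satisfies this condition.
\end{proposition}

For a scalar covariate, take $J_N=\mathbb R$. For the GPS, it suffices that $s$
be uniformly Lipschitz in $u$ and that each $s(u,\bC)$ be supported on an
interval where its density is uniformly bounded above and away from zero. Then
$J_N$ is the support of $T$ shortened by $O(\delta)$ at each end.

\section{Discussion}
\label{s:disc}

The proof uses two features of the problem. First, the score is scalar, so a
donor in the next cell blocks every match beyond it. This is the only property of
nearest neighbors behind Theorems~\ref{t:fixed} and~\ref{t:est}. Second, the
exposure is continuous and almost every unit lies outside the caliper. Those
units determine the MLE to first order, and their exposures can be moved
smoothly. This part does not carry over to binary treatments, where estimating
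the score changes the limiting variance \citep{AI16}.

The results are point-wise in $w$, and Theorem~\ref{t:est} requires a correctly
specified parametric model. We neither use nor reprove the sharper bias order,
the closed-form variance, or the result on kernel smoothing in \citet{Wu24}
(their Theorems~1 and~2 and Proposition~1).

\section*{Supplementary Materials}

The letter $A$ denotes constants that do not depend on $N$. We apply the central
limit theorems of Lyapunov and Lindeberg conditionally, with hypotheses that hold
in probability. This is justified by passing to almost surely convergent
subsequences.

\subsection*{S.1\quad Matching on a Nonrandom Score}

\begin{proof}[Proof of Lemma~\ref{l:center}]
Let $R=Y(w)-m(w,T)$. Given $W=w$ we have $S=T$. Hence \eqref{e:bayes} gives
$pE|R|\le E\{e(w,\bC)|R|\}\le A$, and $E\{e(w,\bC)\,a(T)R\}=0$ for every bounded
function $a$. For a scalar covariate, $a(T)=1/e(w,T)$ yields $E(R)=0$. In the
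second case $T\ge p/2$, and $a(T)=1/T$ yields
\[
|E(R)|=\big|E\big[\{1-e(w,\bC)/T\}R\big]\big|\le(2r/p)\,E|R|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cells}]
Since $T$ has no atoms, we can partition $\mathbb R$ into $k$ intervals, or
cells, each of $T$-probability $1/k$. By Assumptions~\ref{a:over}
and~\ref{a:score} and \eqref{e:k}, for large $N$ a given unit is a donor with
score in a given cell $J$ with probability
\[
\int_{\WW\cap[w-\delta,w+\delta]}E\big[e(u,\bC)1\{s(u,\bC)\in J\}\big]\,du
\ \ge\ p\delta\Big(\frac1{Lk}-\delta\Big)\ \ge\ \frac{p\delta}{2Lk}.
\]
So some cell lacks a donor with probability at most $k\exp\{-pn/(2Lk)\}$, which
tends to zero because $k\le n^{2/3}$. By Chebyshev's inequality, some cell holds
more than $2N/k$ templates with probability at most $k^2/N\to0$.

Suppose neither event occurs. Each template is then matched in its own or an
adjacent cell, since a donor in an adjacent cell is closer than any donor beyond
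that cell. A donor thus serves at most three cells, and $K(j)\le6N/k$.

Next, $|m(w,S_{j(i)})-m(w,T_i)|$ is at most the variation of $m(w,\cdot)$ over
the union of the cell of $T_i$ and its neighbors. These $k$ unions form three
families of disjoint intervals, so their variations add up to at most $3L$. The
sum over $i$ is therefore at most $(2N/k)\,3L$. Replacing $m(w,S_{j(i)})$ by
$m(W_{j(i)},S_{j(i)})$ costs at most $L\delta$ per template, or $Ln$ in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
A donor's own template may carry information about its residual. We therefore
write $K=K_0+K_1$, where $K_1(j)$ counts the templates $i\in D$ matched to $j$.
Put
\[
V^2=\sum_{j\in D}K(j)^2\sigma_j^2,\qquad V_0^2=\sum_{j\in D}K_0(j)^2\sigma_j^2 .
\]
The statistic in the theorem is $N\{\hat\mu(w)-\mu(w)\}/V$. We have
$E|D|\le2Ln=o(N)$, and the Cauchy--Schwarz inequality gives
$V_0^2\ge(N-|D|)^2/(L|D|)$. Hence
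\begin{equation}\label{e:lower}
1/V_0=O_p(\sqrt n/N).
\end{equation}

Condition on all $(W_j,S_j)$ and on $T_i$ for $i\notin D$. This fixes $K_0$, and
leaves the $\varepsilon_j$, $j\in D$, independent with mean zero and variances
$\sigma_j^2$. By Assumption~\ref{a:bound}, their absolute moments of order
$2+\kappa$ are at most $A\sigma_j^2$. So the Lyapunov ratio of
$\sum_DK_0(j)\varepsilon_j$ is at most $A\{\max_jK(j)/V_0\}^\kappa$, which is
$O_p\{(\sqrt n/k)^\kappa\}=o_p(1)$ by Lemma~\ref{l:cells} and \eqref{e:lower}.
Thus
\[
V_0^{-1}\sum_{j\in D}K_0(j)\varepsilon_j\overset{d}{\to}\mathcal N(0,1).
\]

It remains to show that $V-V_0$ and the other terms of \eqref{e:dec} are
$o_p(V_0)$. The triangle inequality gives
$0\le V-V_0\le\sum_DK_1(j)\sigma_j\le A|D|$. The summands of $M$ are independent,
with mean $O(N^{-1/2})$ and variance at most $L^2$, so $M=O_p(\sqrt N)$.
Lemma~\ref{l:cells} bounds $B$. Finally, $K_1(j)\le1+K_1'(j)$, where $K_1'(j)$
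omits the template $i=j$. This count is a function of $(W_j,S_j)$ and the other
units, so
\[
E\sum_{j\in D}K_1(j)|\varepsilon_j|\le A\,E\sum_{j\in D}\{1+K_1'(j)\}
\le2A\,E|D|=O(n).
\]
All these terms are $O_p(n+\sqrt N+N/k)$. By \eqref{e:lower}, their ratio to
$V_0$ is
\[
O_p\big(\sqrt{N\delta^3}+\sqrt\delta+\sqrt n/k\big)=o_p(1),
\]
which proves normality. Consistency follows because
$(V/N)^2\le A\max_jK(j)/N=o_p(1)$.
\end{proof}

\subsection*{S.2\quad Matching on the Estimated GPS}

\begin{proof}[Proof of Lemma~\ref{l:ind}]
Fix $0<\eta\le1$, and let $U$ be uniform on the unit ball of $\mathbb R^d$,
independent of everything else. Constants below do not depend on $\eta$. We pass
from $(G,H)$ to $(G,H+\eta U)$ by moving the exposures, and then to
$(G,Z+\eta U)$ by the central limit theorem.

\medskip\noindent\emph{Step 1: a direction in which to move.}
There is a smooth $\mathbb R^d$-valued function $v(u,\bc)$, with compact support
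in $(\WW^\circ\setminus\{w\})\times\mathbb R^q$, such that
\begin{equation}\label{e:v}
E\{\partial_u\psi(W,\bC)\,v(W,\bC)^\top\}=\cI .
\end{equation}
Indeed, as $\varphi$ ranges over smooth scalar functions with such support, the
vectors $E(\varphi\,\partial_u\psi)$ form a subspace of $\mathbb R^d$. If $a$ is
orthogonal to it, then $a^\top\partial_u\psi=0$ almost surely. As $e>0$ on the
interval $\WW^\circ$, the function $a^\top\psi(\cdot,\bC)$ is almost surely
constant there. The constant is zero because $E(\psi\mid\bC)=0$. Hence
$a^\top\cI a=0$ and $a=0$. The subspace thus contains every column of $\cI$.

\medskip\noindent\emph{Step 2: the move barely changes the law.}
For $|t|\le\eta$, let $\phi(u)=u+N^{-1/2}t^\top v(u,\bc)$, and let $W_j^t$ be the
image of $W_j$ under this map with $\bc=\bC_j$. For large $N$, $\phi$ is an
increasing diffeomorphism that is the identity on the caliper and outside a fixed
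compact subinterval of $\WW^\circ$. In particular, the move leaves $G$ unchanged.
The likelihood ratio of $(G_j,W_j^t)$ with respect to $(G_j,W_j)$, at exposure
$\phi(u)$, is
\[
\frac{e(u,\bc)}{\phi'(u)\,e(\phi(u),\bc)}=1+O(\eta N^{-1/2}),
\]
uniformly, because $v$ has compact support and $\partial_u\ell$ is bounded on
compact sets. The ratio has mean one, so the product of $N$ independent such
ratios has variance at most $(1+A\eta^2/N)^N-1=O(\eta^2)$. Therefore
\begin{equation}\label{e:move}
\tv\big\{(G_j,W_j^t)_{j\le N},\,(G_j,W_j)_{j\le N}\big\}\le A\eta .
\end{equation}

\medskip\noindent\emph{Step 3: the move translates the MLE.}
Let
\[
\Psi(t,h)=N^{-1/2}\sum_{j=1}^N\psi(W_j^t,\bC_j;\theta^*+h/\sqrt N).
\]
The derivatives $\partial_t\Psi$ and $\partial_h\Psi$ are sample means of
$\partial_u\psi\,v^\top$ and $\partial_\theta\psi$. These summands are continuous
in the moved exposure and the parameter, and have integrable envelopes. The law
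of large numbers, dominated convergence and \eqref{e:v} give, uniformly for
$|t|\le\eta$ and bounded $h$,
\begin{equation}\label{e:deriv}
\partial_t\Psi=\cI+o_p(1),\qquad\partial_h\Psi=-\cI+o_p(1).
\end{equation}
For the same reasons, there is a fixed closed ball $\Theta_1\subset\Theta_0$
about $\theta^*$ on which, with probability tending to one, the log-likelihoods
of all the moved samples have Hessian at most $-N\cI/2$. Since $\hat\theta$ is
consistent, we may replace it by the maximizer over $\Theta_1$; this changes it
with vanishing probability.

Write that maximizer for the moved sample as $\theta^*+H(t)/\sqrt N$, so that
$H(0)=H$. As $\sup_t|\Psi(t,0)|=O_p(1)$, strong concavity gives
$\sup_t|H(t)|=O_p(1)$. With probability tending to one, the maximizers are thus
interior and $\Psi(t,H(t))=0$ for all $t$. Now \eqref{e:deriv} and the implicit
function theorem give
\begin{equation}\label{e:lin}
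H=\cI^{-1}\Psi(0,0)+o_p(1),\qquad
\epsilon:=\sup_{|t|\le\eta}\|H'(t)-\mathrm{Id}\|=o_p(1),
\end{equation}
where $\|\cdot\|$ is the operator norm.

When $\epsilon<1$, the map $t\mapsto H(t)$ is injective, has Jacobian at least
$(1-\epsilon)^d$, and takes values in the ball of radius $(1+\epsilon)\eta$ about
$H$. Given the sample, the densities of both $H(\eta U)$ and $H+\eta U$ are then
at most $\rho=\{(1+\epsilon)/(1-\epsilon)\}^d$ times the uniform density on that
ball. Their total variation distance is at most $2(\rho-1)=o_p(1)$. Also,
averaging \eqref{e:move} over $t=\eta U$ shows that $(G,H(\eta U))$ is within
$A\eta$ of $(G,H)$. Together,
\begin{equation}\label{e:noise}
\tv\{(G,H),(G,H+\eta U)\}\le A\eta+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: after adding noise, weak convergence suffices.}
Let $\psi_j=\psi(W_j,\bC_j)$ and $b_j=E(\psi_j\mid G_j)$. Almost surely, a fixed
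unit is eventually outside the caliper, and then
\[
b_j=-E(I_j\psi_j\mid\bC_j)/P(I_j=0\mid\bC_j)\to0 .
\]
The variables $|b_j|^2\le E(|\psi_j|^2\mid G_j)$ are uniformly integrable, so
$b_j\to0$ in $L^2$. For each $N$ the $b_j$ are centered, independent and
identically distributed. Hence, with $\xi_j=\psi_j-b_j$, \eqref{e:lin} becomes
\[
H=\cI^{-1}N^{-1/2}\sum_{j=1}^N\xi_j+o_p(1).
\]
Given $G$, the $\xi_j$ are independent and centered. Because $\xi_j\to\psi_j$ in
$L^2$, the matrix $N^{-1}\sum_j\xi_j\xi_j^\top$ tends to $\cI$ in $L^1$, and for
each $a>0$ the sum $N^{-1}\sum_j|\xi_j|^21\{|\xi_j|>a\sqrt N\}$ tends to zero in
$L^1$. The same holds for their conditional expectations given $G$. Lindeberg's
theorem then gives, for each $x\in\mathbb R^d$,
\[
P(|H-x|\le\eta\mid G)\overset{p}{\to}P(|Z-x|\le\eta).
\]
After division by the volume of the ball of radius $\eta$, the left side is the
conditional density $f_N(x\mid G)$ of $H+\eta U$ and the right side is the
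density $f(x)$ of $Z+\eta U$. By dominated convergence,
\[
\tv\{(G,H+\eta U),(G,Z+\eta U)\}=E\int\{f(x)-f_N(x\mid G)\}_+\,dx\to0 .
\]
With \eqref{e:noise}, this gives
$\limsup_N\tv\{(G,H),(G,Z)\}\le A\eta+\tv(Z+\eta U,Z)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:est}]
Let $Q_N(\theta)=\Sigma(\theta)^{-1/2}(N\delta)^{1/2}\{\hat\mu(w;\theta)-\mu(w)\}$,
set to zero where it is undefined. This is a function of $(G,\theta)$. By
Lemma~\ref{l:ind}, with $\gamma$ the law of $Z$,
\begin{equation}\label{e:transfer}
P\{Q_N(\hat\theta)\le z\}=\int P\{Q_N(\theta^*+h/\sqrt N)\le z\}\,\gamma(dh)+o(1).
\end{equation}
For fixed $h$, the scores $g(\cdot,\cdot\,;\theta^*+h/\sqrt N)$ are nonrandom,
and Lemma~\ref{l:center} applies to them for large $N$ with $r=L|h|/\sqrt N$. By
Theorem~\ref{t:fixed}, the integrand tends to the standard normal distribution
function at $z$, and so does the integral. The same argument, applied to the
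events $|\hat\mu(w;\theta)-\mu(w)|>a$ for $a>0$, proves consistency.
\end{proof}

\subsection*{S.3\quad The Rate of Convergence}

\begin{proof}[Proof of Proposition~\ref{p:rate}]
We must show that the vector $K$ has Euclidean norm $O_p(N/\sqrt n)$. Only
$O_p(n)=o_p(N/\sqrt n)$ templates lie outside $J_N$, so we may leave them out of
$K$. For two templates in $J_N$, let $x$ be the $T$-probability of the open
interval between them, and cut that interval into two parts of probability $x/2$.
If both parts contain a donor score, the two matches differ. Given the two units,
the matches therefore coincide with probability at most
$2\exp\{-(N-2)p\delta x/(2L)\}$.

For an unrestricted pair of templates, $x$ is the distance between two
independent uniform variables on $[0,1]$, and its density is at most $2$.
Integrating, a given pair lies in $J_N$ and shares a match with probability
$O(1/n)$. Since $\sum_jK(j)^2$ counts ordered pairs that share a match, its mean
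is at most $N+O(N^2/n)=O(N^2/n)$. For the estimated GPS, argue as in
\eqref{e:transfer} with the events $\Sigma(\theta)>a_N$, where $a_N\to\infty$ is
arbitrary.
\end{proof}

\end{document}
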